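\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Feedback Loops Forced by the Two-Hop Graph Condition for Hybrid Attack Detection in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the feedback loops forced by a graph condition proposed for detecting hybrid attacks in leader-following multi-agent systems (MASs). The condition asks that every directed edge be accompanied by $k$ directed two-hop paths with the same endpoints. It is shown that such a network with $N$ followers always has a directed cycle of length at most $\log_2(N+1)$. For $k=1$ this is optimal: the smallest number of followers that avoids all cycles shorter than $g$ is exactly $2^g-1$. The exact number is also found when each edge needs one alternative path of at most $m$ hops, with $2\le m\le g$. For general $k$, the smallest number lies between $(1-2^{1-g/12})k2^g$ and $k(2^g-1)$, which determines it asymptotically as $g\to\infty$, uniformly in $k$. For networks without bidirectional links, at least $4k+3$ followers are needed, and this number suffices if and only if a skew Hadamard matrix of order $4k+4$ exists. Finally, the results are applied to vehicle platoons.
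\end{abstract}

\section{Introduction}\label{sec1}

Multi-agent systems (MASs) depend on exchanged data, and an attacker can corrupt these data at the sender or in the channel. Defenses against such attacks usually require a redundant communication graph. Before a defense is adopted, the designer needs to know which topologies its graph condition leaves available.

One family of defenses filters out extreme values \cite{leblanc,usevitch}. In the leader-following setting, its graph condition asks for sufficiently many upstream neighbors, and an acyclic network can meet it. A second family identifies the attackers with the help of information relayed over two hops \cite{yuan1,yuan2}. Longer relay paths have also been used for resilient consensus \cite{su,yuan3}. For hybrid attacks, with at most $L$ misbehaving in-neighbors and $P$ attacked in-channels per agent, Gao \emph{et al.} \cite[Theorem~2]{gao} introduced a condition of a particular form: every edge $(u,v)$ must be accompanied by $k=L+P+1$ directed two-hop paths from $u$ to $v$.

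This condition is recursive, because the edges that check a link must be checked in turn. As a result, no acyclic network satisfies it. Indeed, in a topological order, an edge of smallest span has no two-hop path. Thus the multiple-predecessor topologies used in platooning \cite{bian} are excluded, and the data of some agent must come back to that agent.

It is then natural to ask whether the designer can at least make all feedback loops long. The length of the shortest loop, called the girth, is the first time at which an agent can be influenced by an echo of its own state. It also measures how far the network is from mutual inspection. For a different model of corruption detection, Alon, Mossel and Pemantle \cite{amp} pointed out that short inspection cycles may be undesirable, and constructed networks without them. The condition of \cite{gao} puts every edge in a triangle, but these triangles are not directed cycles. Hence it is not evident how it restricts the girth.

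To the best of our knowledge, this question has not been considered. The study of directed graphs whose edges have bypasses goes back at least to \cite{arr}, and has largely concerned tournaments. The undirected form of the condition defines a $k$-truss, whose smallest order is $k+2$ \cite{bfh}; this corresponds to girth two. Short directed cycles are usually derived from degree conditions, as in the work on the Caccetta--H\"aggkvist conjecture surveyed in \cite{sullivan}. The Chv\'atal--Szemer\'edi bound \cite{cs}, applied to an in-neighborhood and then to the whole graph, shows that girth $g$ requires $\Omega(kg^2)$ agents. The conjecture itself would improve only the constant in this argument. In additive combinatorics, Lev, Nagy and Pach \cite{lnp} proved that a finite nonempty set $S\subseteq S+S$ in an abelian group has a nonempty zero-sum subset. That theorem concerns the distinctness of the summands rather than their number.

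This paper shows that the true cost of girth $g$ is exponential. The main contributions are the following.

\begin{enumerate}
\item For $k=1$, the smallest number of followers is exactly $2^g-1$. An exact formula is also obtained for bypasses of at most $m$ hops, whenever $2\le m\le g$. No regularity or symmetry is assumed.
\item For general $k$, the smallest number is $k2^g$ up to a relative error of $2^{1-g/12}$, which does not depend on $k$. Moreover, the largest girth available to $N\ge k+2$ followers is determined to within one.
\item Without bidirectional links, at least $4k+3$ followers are needed. The follower graphs attaining this number are exactly the doubly regular tournaments of order $4k+3$.
\end{enumerate}

The rest of the paper is arranged as follows. Section~\ref{sec2} introduces the notation and formulates the problem. Section~\ref{sec3} proves the three results. Section~\ref{sec4} gives platooning examples, and Section~\ref{sec5} states what remains open.

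\section{Preliminaries}\label{sec2}

\subsection{Notations and Graph Theory}

Write $a_+=\max\{a,0\}$. A function on the integers is convex if its successive differences are nondecreasing.

All graphs are finite and directed, without self-loops or parallel edges. The edge $(u,v)$, also written $u\to v$, means that $v$ receives data from $u$. The girth is the length of a shortest directed cycle, and is $\infty$ for an acyclic graph. A bidirectional link is a cycle of length two.

Let $d(x,y)$ be the smallest \emph{positive} length of a directed walk from $x$ to $y$, with $d(x,y)=\infty$ if there is no such walk. Thus the girth is at least $g$ exactly when $d(x,x)\ge g$ for all $x$.

\begin{defn}
A \emph{bypass} of an edge $(u,v)$ is a directed path from $u$ to $v$ of length at least two. A node $w$ with $u\to w\to v$ is a \emph{relay} of $(u,v)$. For $k\ge1$, a graph is \emph{$k$-redundant} if it has an edge and every edge has at least $k$ relays. For $g\ge2$, let $\nu(k,g)$ be the smallest order of a $k$-redundant graph of girth at least $g$.
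\end{defn}

\subsection{System Description}

Consider a leader $0$ and followers $1,\dots,N$ communicating over a graph $\mathcal G$. A typical update is
\begin{equation}\label{eq:dyn}
\xi_i(t+1)=\xi_i(t)+a_i(t)\sum_{j\to i}a_{ij}\bigl(\xi_j(t)-\xi_i(t)\bigr),
\end{equation}
with positive gains and weights. A perturbation of $\xi_i(t_0)$ first changes the state of an agent $j\ne i$ at time $t_0+d(i,j)$. It first returns to the state of agent $i$ through a neighbor at time $t_0+d(i,i)$. Hence the girth is the shortest echo time in \eqref{eq:dyn}.

\begin{ass}\label{as1}
The leader has no in-neighbor and is the root of a spanning tree of $\mathcal G$. Moreover, $\mathcal G$ is $k$-redundant.
\end{ass}

\begin{rmk}
The condition of \cite{gao} is $k$-redundancy with $k=L+P+1$. Since $k$ is arbitrary below, the results also apply to any other threshold on the number of relays. They concern the graph condition alone, and use no property of the detectors in \cite{gao}.
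\end{rmk}

The leader can be removed from the problem.

\begin{proposition}\label{pr1}
A network with $N$ followers and girth at least $g$ satisfying Assumption~\ref{as1} exists if and only if $N\ge\nu(k,g)$.
\end{proposition}

\begin{proof}
Deleting a node without in-neighbors preserves $k$-redundancy. Indeed, such a node is never a relay, and if $w$ is a relay of $(u,v)$, then the edge $(w,v)$ survives. Deleting the leader proves necessity.

Conversely, take a $k$-redundant graph of girth at least $g$ and order $\nu(k,g)$. By minimality, every node has an in-neighbor, and hence at least $k+1$ of them. Adding a copy of a node, with the same in-neighbors and out-neighbors, preserves these degree bounds, the redundancy and the girth. Add copies until there are $N$ nodes, and connect the leader to all of them. The in-neighbors of $v$ among the followers are relays of $(0,v)$.
\end{proof}

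The goal is therefore to determine $\nu(k,g)$.

\section{Main Results}\label{sec3}

Three situations are treated: one bypass per edge, several relays per edge, and networks without bidirectional links. Throughout, $\mathcal H$ is a graph with $N$ nodes, at least one edge, and girth at least $g\ge2$.

\subsection{Networks with One Bypass per Edge}

For an edge $e=(u,v)$ and a node $z$, define
\begin{equation}\label{eq:level}
s_e(z)=d(u,z)+d(z,v),\quad \ell_e(z)=\bigl(g+1-s_e(z)\bigr)_+ .
\end{equation}
The \emph{level} $\ell_e(z)$ lies in $\{0,\dots,g-1\}$, and equals $g-1$ exactly when $z$ is a relay of $e$.

Call a function $\psi$ on the nonnegative integers \emph{admissible} if it is convex and nondecreasing with $\psi(0)=0$. Such a function satisfies $\psi(a)+\psi(b)\le\psi(a+b)$. The next lemma describes how levels change when an edge is replaced by a walk.

\begin{Lemma}\label{le1}
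Let $e=(u,v)$ be an edge of $\mathcal H$, and let $e_1,\dots,e_p$ be the edges of a walk from $u$ to $v$. For every node $z$ and every admissible $\psi$,
\begin{gather}
s_e(z)\le s_{e_i}(z)+p-1,\qquad 1\le i\le p,\label{eq:one}\\
\sum_{i=1}^p\psi\bigl(\ell_{e_i}(z)\bigr)\le\psi\bigl(\ell_e(z)+p-1\bigr).\label{eq:split}
\end{gather}
\end{Lemma}

\begin{proof}
Let $I$ be a set of $c\ge1$ indices with $s_{e_i}(z)<\infty$. For each $i\in I$, replace $e_i$ by a walk of length $s_{e_i}(z)$ with a marked interior visit to $z$. Between consecutive marked visits lies a closed walk of positive length, hence of length at least $g$. Removing these $c-1$ closed walks leaves a walk from $u$ to $v$ with an interior visit to $z$. Therefore
\[
\sum_{i\in I}s_{e_i}(z)+p-c\ \ge\ s_e(z)+(c-1)g.
\]
The case $c=1$ gives \eqref{eq:one}. Now let $I=\{i:\ell_{e_i}(z)>0\}$. If $I$ is empty, \eqref{eq:split} is trivial. Otherwise,
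\[
\sum_{i=1}^p\ell_{e_i}(z)\le g+p-s_e(z)\le\ell_e(z)+p-1,
\]
and \eqref{eq:split} follows from admissibility.
\end{proof}

For $m\ge2$ and $\ell\ge0$, write $\ell=c(m-1)+\rho$ with $0\le\rho<m-1$, and put
\[
\Phi_m(\ell)=(\rho+1)m^c .
\]
In particular, $\Phi_2(\ell)=2^\ell$.

\begin{Theorem}\label{th1}
Let $2\le m\le g$. Among the graphs of girth at least $g$ that have an edge, and in which every edge has a bypass of length at most $m$, the smallest order is $\Phi_m(g)-1$. In particular,
\[
\nu(1,g)=2^g-1 .
\]
\end{Theorem}

\begin{proof}
\textbf{Lower bound.} Let $\mathcal H$ be such a graph. The difference $\Phi_m(\ell+1)-\Phi_m(\ell)$ equals $m^{\lfloor \ell/(m-1)\rfloor}$, so $\varphi=\Phi_m-1$ is admissible. The inequality $\Phi_m(\ell+p-1)\le p\Phi_m(\ell)$ is an equality for $p=1$ and $p=m$. By convexity it holds for all $1\le p\le m$, that is,
\begin{equation}\label{eq:phi}
\varphi(\ell+p-1)\le p\varphi(\ell)+p-1 .
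\end{equation}

Choose an edge $e=(u,v)$ that minimizes
\[
F(e)=\sum_z\varphi\bigl(\ell_e(z)\bigr).
\]
Let $u=y_0,\dots,y_p=v$ be a shortest bypass of $e$, so that $2\le p\le m$, and put $e_i=(y_{i-1},y_i)$. Define
\[
\Delta(z)=p\varphi\bigl(\ell_e(z)\bigr)+p-1-\sum_{i=1}^p\varphi\bigl(\ell_{e_i}(z)\bigr).
\]
By \eqref{eq:split} and \eqref{eq:phi}, $\Delta(z)\ge0$ for all $z$. Since $F(e_i)\ge F(e)$,
\begin{equation}\label{eq:budget}
\sum_z\Delta(z)\le(p-1)N .
\end{equation}
It remains to show that $\Delta(y_j)\ge\varphi(g)$ for each of the $p-1$ interior nodes $y_j$.

First we claim that
\begin{equation}\label{eq:geo}
d(y_a,y_b)=b-a\quad\text{if } a<b \text{ and } (a,b)\ne(0,p).
\end{equation}
Consider a walk from $y_a$ to $y_b$ that uses $e$. If $a>0$, its part from $y_a$ to $u$ has length at least $g-a\ge b-a$. If $b<p$, its part from $v$ to $y_b$ has length at least $g-(p-b)\ge b-a$. Thus a walk from $y_a$ to $y_b$ shorter than $b-a$ would avoid $e$, and would yield a shorter bypass. This proves \eqref{eq:geo}.

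Now let $z=y_j$ with $0<j<p$. For $i\le j$, \eqref{eq:geo} and the girth give
\[
d(y_{i-1},z)=j-i+1,\qquad d(z,y_i)\ge g-(j-i).
\]
For $i>j$, they give
\[
d(y_{i-1},z)\ge g-(i-1-j),\qquad d(z,y_i)=i-j.
\]
Hence $\ell_{e_i}(z)=0$ for all $i$. On the other hand, $\ell_e(z)\ge g+1-p$. By \eqref{eq:phi},
\[
\Delta(z)\ge\varphi\bigl(\ell_e(z)+p-1\bigr)\ge\varphi(g).
\]
Together with \eqref{eq:budget}, this yields $N\ge\varphi(g)$.

\textbf{Construction.} Write $g=c(m-1)+\rho$ as above. Let $m_1,\dots,m_h$ consist of $c$ copies of $m$, followed by $\rho+1$ if $\rho>0$. Then $\sum_i(m_i-1)=g$, and $h\ge2$ because $g\ge m$. Put $b_0=1$, $b_i=m_1\cdots m_i$ and $N=b_h-1=\Phi_m(g)-1$.

On $\mathbb Z_N$, take the edges $x\to x+b_i$ for $0\le i<h$. These steps are distinct and nonzero modulo $N$, and $b_h\equiv b_0$. For $1\le i\le h$, a step $b_i$ can be replaced by $m_i$ steps $b_{i-1}$. So every edge has a bypass of length at most $m$.

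Suppose that a shortest closed walk of positive length uses the step $b_{i-1}$ exactly $c_i$ times. Then $c_i\le m_i-1$, since otherwise $m_i$ of these steps could be replaced by one. Hence
\[
0<\sum_{i=1}^h c_ib_{i-1}\le\sum_{i=1}^h(m_i-1)b_{i-1}=N .
\]
The first sum is divisible by $N$, so $c_i=m_i-1$ for all $i$. The girth is therefore $g$.
\end{proof}

\begin{rmk}
The carrying argument in the construction is the classical one for digit sums of multiples of $m^c-1$. The graph on $\mathbb Z_{15}$ with steps $1,2,4,8$ also appears in \cite[Section~6.8]{sullivan}. The new point is that no graph, however irregular, improves on these examples.
\end{rmk}

\begin{rmk}
Let $S$ be a nonempty subset of a group of finite order $N$, with $S\subseteq S\cdot S$. Then the identity is a nonempty product of at most $\log_2(N+1)$ elements of $S$. This is trivial if $S$ contains the identity, and otherwise follows from Theorem~\ref{th1} for the Cayley graph. Compared with \cite{lnp}, repeated factors are allowed, but the group need not be abelian and the length bound is sharp for $\mathbb Z_{2^g-1}$.
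\end{rmk}

\subsection{Networks with Several Relays per Edge}

Replacing each node of the above graph by a group of agents gives the design in Algorithm~\ref{alg1}.

\begin{algorithm}[h]
\caption{Topology Design for $N\ge3k$ Followers}\label{alg1}
\begin{algorithmic}[1]
\State Set $g=\lfloor\log_2(N/k+1)\rfloor$.
\State Divide the followers into groups $V_x$, $x\in\mathbb Z_{2^g-1}$, each with at least $k$ members.
\State For every $x$ and $0\le i<g$, connect each agent of $V_x$ to each agent of $V_{x+2^i}$.
\State Connect the leader to each agent of $V_{2^i}$, $0\le i<g$.
\end{algorithmic}
\end{algorithm}

An edge from $V_x$ to $V_{x+2^i}$ is relayed by all of $V_{x+2^{i-1}}$, where exponents are read modulo $g$. The edges of the leader are relayed in the same way as those leaving $V_0$. Closed walks project to closed walks in $\mathbb Z_{2^g-1}$. Thus the network satisfies Assumption~\ref{as1} and has girth $g$.

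The next theorem shows that, for large girth, no design can save more than an exponentially small fraction of the agents.

\begin{Theorem}\label{th2}
For all $k\ge1$ and $g\ge2$,
\begin{equation}\label{eq:main}
\bigl(1-2^{1-g/12}\bigr)k2^g\le\nu(k,g)\le k(2^g-1).
\end{equation}
In addition,
\begin{equation}\label{eq:half}
\nu(k,g)\ge2^{g-1}(k+1)-k .
\end{equation}
\end{Theorem}

Two lemmas are needed. In both, $\mathcal H$ is $k$-redundant, and $\omega:\mathbb Z\to[0,\infty)$ is a convex function that vanishes on the nonpositive integers and satisfies
\[
\Lambda=\sum_{j\ge1}\omega(j)2^{-j}<\infty .
\]
Such a function is nondecreasing. With $\omega(-\infty)=0$, define
\[
G_r(e)=\sum_z\omega\bigl(r+2-s_e(z)\bigr),\qquad \gamma_r=\frac1k\min_eG_r(e).
\]
Thus $G_r(e)$ is a weighted count of the nodes on short detours of $e$, and every relay has weight $\omega(r)$. In particular, $\gamma_0=0$ and $\gamma_1\ge\omega(1)$. The first lemma shows that this count is small for some edge.

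\begin{Lemma}\label{le2}
If $1\le r\le g-1$, then $k\gamma_r\le2^{r-g}\Lambda N$.
\end{Lemma}

\begin{proof}
Put $J=g-1-r\ge0$. Then $G_r(e)=\sum_z\omega(\ell_e(z)-J)$. Define
\[
Q(\ell)=\sum_{i\ge0}2^{-i-1}\omega(\ell+i-J),\qquad\psi=Q-Q(0).
\]
The function $\psi$ is admissible, $Q(0)=2^{r-g}\Lambda$, and
\[
\psi(\ell+1)=2\psi(\ell)+Q(0)-\omega(\ell-J).
\]
Choose $e$ minimizing $\Psi(e)=\sum_z\psi(\ell_e(z))$, and let $e_1,e_2$ form a two-hop bypass of $e$. Summing \eqref{eq:split} over $z$ gives
\[
2\Psi(e)\le\Psi(e_1)+\Psi(e_2)\le2\Psi(e)+NQ(0)-G_r(e).
\]
Hence $k\gamma_r\le G_r(e)\le NQ(0)$.
\end{proof}

The second lemma bounds the count from below for every edge. The difficulty is that a relay of $e$ may also lie on a short detour of an edge of a bypass, and would then be counted twice. This happens only if two relays are joined by a short path, and an edge of that path brings in further nodes.

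\begin{Lemma}\label{le3}
If $r\ge2$ and $3r-3<g$, then
\[
\gamma_r\ge2\gamma_{r-1}+\omega(r)-\max_{1\le j\le r-1}\bigl(\omega(j)-\gamma_{j-1}\bigr)_+ .
\]
\end{Lemma}

\begin{proof}
For an edge $f=(a,b)$, only the nodes of
\[
X_j(f)=\{z:s_f(z)\le j+1\}
\]
contribute to $G_j(f)$. Each of them satisfies $d(a,z)\le j$ and $d(z,b)\le j$. Fix an edge $e=(u,v)$, let $W$ be its set of relays, and put
\[
D=\min\{d(x,w):x,w\in W\}.
\]

\textbf{Case 1: $D\ge r$.} Take any $w\in W$. The sets $X_{r-1}((u,w))$ and $X_{r-1}((w,v))$ avoid $W$, by the definition of $D$. They are disjoint, since a common node would lie on a closed walk of length at most $2r-2<g$. By \eqref{eq:one}, each of their nodes has at least as much weight in $G_r(e)$ as in the corresponding $G_{r-1}$. Hence
\[
G_r(e)\ge2k\gamma_{r-1}+k\omega(r).
\]

\textbf{Case 2: $D\le r-1$.} Choose $x,w\in W$ with $d(x,w)=D$, and let $(x,y)$ be the first edge of a shortest path from $x$ to $w$. Put
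\[
f_1=(u,x),\qquad f_2=(x,y),\qquad f_3=(w,v),
\]
with $j_1=j_3=r-1$ and $j_2=r-D-1$.

The three sets $X_{j_i}(f_i)$ are pairwise disjoint. Indeed, for $i<i'$, the tail of $f_{i'}$ is reached from the head of $f_i$ in at most $D$ steps. A common node would therefore lie on a closed walk of length at most $2(r-1)+D<g$.

The edges $f_1$ and $f_3$ lie on walks of length two from $u$ to $v$, and $f_2$ lies on one of length $D+2$. By \eqref{eq:one}, $s_e(z)\le s_{f_i}(z)+r-j_i$. Thus every node has at least as much weight in $G_r(e)$ as in $\sum_iG_{j_i}(f_i)$.

Finally, let $z\in W$. Each $f_i$ has an endpoint in $W$, so $s_{f_i}(z)\ge D+1$. By disjointness, the weight of $z$ in $\sum_iG_{j_i}(f_i)$ is at most $\omega(r-D)$, whereas its weight in $G_r(e)$ is $\omega(r)$. Since $|W|\ge k$,
\[
G_r(e)\ge k\bigl(2\gamma_{r-1}+\gamma_{r-D-1}+\omega(r)-\omega(r-D)\bigr).
\]
This gives the required bound with $j=r-D$.
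\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Algorithm~\ref{alg1} gives the upper bound. For the lower bounds, let $\mathcal H$ be $k$-redundant.

\textbf{Proof of \eqref{eq:half}.} Use the proof of Theorem~\ref{th1} with $m=p=2$. The chosen relay has $\Delta\ge2^g-1$. Any other relay $z$ of $e$ has $\ell_e(z)=g-1$. Its levels $a,b$ on $e_1,e_2$ satisfy $a,b\le g-1$ and, by Lemma~\ref{le1}, $a+b\le g$. By convexity,
\[
\varphi(a)+\varphi(b)\le\varphi(g-1)+\varphi(1)=2^{g-1},
\]
so $\Delta(z)\ge2^{g-1}-1$. Now \eqref{eq:budget} gives
\[
N\ge2^g-1+(k-1)(2^{g-1}-1),
\]
which is \eqref{eq:half}.

\textbf{Choice of the weight.} The lower bound in \eqref{eq:main} is trivial for $g\le12$, so let $g\ge13$. Put
\[
r=\lceil g/3\rceil,\quad q=\lfloor(r-2)/2\rfloor,\quad q'=r-2-q .
\]
For $j\ge1$, let $\omega(j)=1+\eta(j)$, where
\[
\eta(j)=\begin{cases}
0,&j=1,\\
3^{j-2},&2\le j\le q+2,\\
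3^q\bigl(1+2(j-q-2)\bigr),&j>q+2 .
\end{cases}
\]
Starting from $\omega(0)=0$, the successive differences of $\omega$ are $1,1,2,6,\dots,2\cdot3^q$, and are constant thereafter. Thus $\omega$ is convex. Also, $\eta(j+1)\le3\eta(j)$ for $j\ge2$.

\textbf{Solving the recursion.} Define $\Gamma_0=0$, $\Gamma_1=1$ and $\Gamma_j=2\Gamma_{j-1}+\eta(j)$ for $j\ge2$. Then
\begin{equation}\label{eq:Gamma}
\Gamma_{j-1}\ge\eta(j),\qquad j\ge1 .
\end{equation}
This is clear for $j=1,2$. If it holds for some $j\ge2$, then $\Gamma_j\ge3\eta(j)\ge\eta(j+1)$.

We claim that $\gamma_i\ge\Gamma_i$ for $0\le i\le r$. The cases $i=0,1$ are immediate. If the claim holds below some $i\ge2$, then \eqref{eq:Gamma} gives $\omega(j)-\gamma_{j-1}\le1$ for $1\le j\le i-1$. As $3i-3<g$, Lemma~\ref{le3} yields
\[
\gamma_i\ge2\Gamma_{i-1}+\omega(i)-1=\Gamma_i .
\]

\textbf{Comparison.} Summing geometric series gives
\begin{align*}
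\Lambda&=1+\sum_{j\ge2}\eta(j)2^{-j}=2\left(\tfrac32\right)^q+\tfrac12,\\
2^{-r}\Gamma_r&=\tfrac12+\sum_{j=2}^r\eta(j)2^{-j}\\
&=\Lambda-\tfrac12-\tfrac14\left(\tfrac32\right)^q(2q'+5)2^{-q'} .
\end{align*}
By Lemma~\ref{le2},
\[
\frac{N}{k2^g}\ge\frac{2^{-r}\Gamma_r}{\Lambda}\ge1-\tfrac14\left(\tfrac23\right)^q-\tfrac18(2q'+5)2^{-q'} .
\]
We have $2/3<2^{-1/2}$, and $2q'+5\le5\cdot2^{q'/2}$ because $7/5<\sqrt2$. Since $q'\ge q\ge(r-3)/2$, the two subtracted terms sum to at most
\[
\tfrac78\,2^{-(r-3)/4}\le2^{1-g/12}.
\]
This completes the proof.
\end{proof}

\begin{corollary}\label{co1}
Let $N\ge k+2$ and $g_0=\lfloor\log_2(N/k+1)\rfloor$. The largest girth of a network with $N$ followers satisfying Assumption~\ref{as1} is $g_0$ or $g_0+1$. For $k=1$, it is $g_0$.
\end{corollary}

\begin{proof}
By Proposition~\ref{pr1} and \eqref{eq:half}, girth at least $g$ requires $N\ge k(2^{g-1}-1)$, so $g\le g_0+1$. If $g_0\ge2$, Algorithm~\ref{alg1} attains $g_0$. If $g_0=1$, the complete graph on the followers gives girth two. The case $k=1$ follows from Theorem~\ref{th1}.
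\end{proof}

\begin{rmk}\label{rm29}
The upper bound in \eqref{eq:main} is not always exact. On $\mathbb Z_{29}$, take the steps $S=\{1,7,16,20,23,24,25\}$, which form a multiplicative subgroup. Since $s=7s+23s$, every edge has two relays. Moreover, $-1\notin S$, and $1+S=\{2,8,17,21,24,25,26\}$ is disjoint from $-S=\{4,5,6,9,13,22,28\}$. Thus there is no cycle of length two or three, and $\nu(2,4)\le29<30$.
\end{rmk}

\subsection{Networks without Bidirectional Links}

For $g=2$, \eqref{eq:half} and the complete graph give $\nu(k,2)=k+2$, in agreement with \cite{bfh}. The case $g=3$ describes networks in which no two agents inspect each other. Here Algorithm~\ref{alg1} needs $7k$ followers, which is far from optimal for large $k$.

A tournament has exactly one edge between any two nodes. A tournament of order $4k+3$ is \emph{doubly regular} if every node has out-degree $2k+1$ and any two nodes have exactly $k$ common out-neighbors. A \emph{skew Hadamard matrix} of order $n$ is a $\pm1$ matrix $M$ with $MM^{\top}=nI$ and $M+M^{\top}=2I$. Reid and Brown \cite{rb} proved that a doubly regular tournament of order $4k+3$ exists if and only if a skew Hadamard matrix of order $4k+4$ exists.

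\begin{Theorem}\label{th3}
A $k$-redundant graph without bidirectional links has at least $4k+3$ nodes. Those with exactly $4k+3$ nodes are the doubly regular tournaments of that order. Consequently, $\nu(k,3)=4k+3$ if and only if a skew Hadamard matrix of order $4k+4$ exists.
\end{Theorem}

\begin{proof}
For an edge $e=(u,v)$, let $\kappa(e)$ be its number of relays. Let $\alpha(e)$ and $\beta(e)$ be the numbers of common in-neighbors and common out-neighbors of $u$ and $v$. Since there is no bidirectional link,
\begin{equation}\label{eq:deg}
\begin{aligned}
\deg_{\rm out}(u)&\ge1+\kappa(e)+\beta(e),\\
\deg_{\rm in}(v)&\ge1+\kappa(e)+\alpha(e).
\end{aligned}
\end{equation}
For each relay $w$, call $(u,w)$ and $(w,v)$ \emph{children} of $e$, and call $e$ their \emph{parent}. An edge $e$ has $2\kappa(e)$ children and $\alpha(e)+\beta(e)$ parents.

Consider the Markov chain that moves from an edge to a uniformly random child. Let $\mathcal C$ be a closed communicating class, and let $\mu$ be its stationary distribution, which is positive on $\mathcal C$. Let $E=(U,V)$ have law $\mu$, and let $E'$ be the next edge.

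\textbf{Balance.} For a function $\theta$ on the nodes, the increments of $\theta$ along $(u,w)$ and $(w,v)$ add up to its increment along $(u,v)$. Hence the expected increment along $E'$ is half of that along $E$. By stationarity the two are equal, so both vanish. As $\theta$ is arbitrary, $U$ and $V$ have the same law.

\textbf{Counting parents.} We have
\begin{equation}\label{eq:par}
\begin{aligned}
\mathbb E[\alpha(E)+\beta(E)]
&\ge\sum_{e\in\mathcal C}\ \sum_{f\text{ child of }e}\mu(f)\\
&=\mathbb E\left[2\kappa(E)\frac{\mu(E')}{\mu(E)}\right]\\
&\ge2k\,\mathbb E\left[\frac{\mu(E')}{\mu(E)}\right]\ge2k .
\end{aligned}
\end{equation}
The last step uses $x\ge1+\ln x$ and $\mathbb E\ln\mu(E')=\mathbb E\ln\mu(E)$. Combining balance with \eqref{eq:deg} and \eqref{eq:par},
\begin{align*}
N-1&\ge\mathbb E[\deg_{\rm out}(U)+\deg_{\rm in}(U)]\\
&=\mathbb E[\deg_{\rm out}(U)+\deg_{\rm in}(V)]\ge4k+2 .
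\end{align*}

\textbf{Equality.} Suppose that $N=4k+3$. Then all the above inequalities are equalities, with the following consequences.
\begin{enumerate}
\item The tail of each edge of $\mathcal C$ is adjacent to every other node.
\item Equality holds in \eqref{eq:deg} on $\mathcal C$. Thus, for $(u,v)\in\mathcal C$, any other edge leaving $u$ or entering $v$ is a child or a parent of $(u,v)$.
\item All parents of edges of $\mathcal C$ lie in $\mathcal C$.
\item On $\mathcal C$, we have $\kappa=k$ and $\mu$ is constant.
\end{enumerate}
By balance, the tails and the heads of the edges of $\mathcal C$ form the same set $Y$. By 2) and 3), every edge incident with $Y$ lies in $\mathcal C$. By 1), $Y$ therefore contains all nodes, $\mathcal C$ contains all edges, and the graph is a tournament. By 4) and balance, each node has equal in-degree and out-degree, namely $2k+1$. Finally, equality in \eqref{eq:deg} gives $\beta=k$. So the tournament is doubly regular.

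Conversely, let $(u,v)$ be an edge of a doubly regular tournament of order $4k+3$. Of the $2k$ out-neighbors of $u$ other than $v$, exactly $k$ are out-neighbors of $v$. The other $k$ are relays. The last assertion now follows from \cite{rb}.
\end{proof}

\begin{rmk}
For regular tournaments, the bound is an elementary count of triangles. The stationary distribution is what extends it to arbitrary graphs without bidirectional links. Paley tournaments attain the bound whenever $4k+3$ is a prime power. By the prime number theorem for primes congruent to $3$ modulo $4$, it follows that $\nu(k,3)=(4+o(1))k$ as $k\to\infty$.
\end{rmk}

\section{Platooning Examples}\label{sec4}

Consider a platoon whose communication graph satisfies Assumption~\ref{as1}, with no restriction on the communication range. Table~\ref{tab1} lists the smallest number of followers for small parameters. Its lower bounds remain valid when the range is limited.

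\begin{table}[h]
\caption{Values of and bounds on $\nu(k,g)$ for $k=L+P+1$}\label{tab1}
\centering
\begin{tabular}{ccccc}
\toprule
$L+P$&$g=2$&$g=3$&$g=4$&$g=5$\\
\midrule
0&3&7&15&31\\
1&4&11&22--29&46--62\\
2&5&15&29--45&61--93\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}
\item \emph{Six followers.} This is the size of the platoon in \cite{gao}. Since $\nu(1,3)=7$, every topology of this size that meets the condition on all edges has a bidirectional link, whatever the values of $L$ and $P$.

\item \emph{One-way links.} For $L+P=1$, eleven followers are necessary. They suffice if follower $x\in\mathbb Z_{11}$ transmits to $x+1$, $x+3$, $x+4$, $x+5$ and $x+9$. For $L=P=1$, fifteen followers are necessary and sufficient. The required skew Hadamard matrix of order $16$ is obtained from $M=(1)$ by four applications of the standard doubling
\[
M\mapsto\begin{pmatrix}M&M\\-M^{\top}&M^{\top}\end{pmatrix}.
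\]

\item \emph{One hundred followers.} For $L=P=1$, Algorithm~\ref{alg1} gives girth five. By \eqref{eq:half}, girth six needs at least $125$ followers. Hence some agent always receives its own echo within five steps, and the design is optimal.
\end{enumerate}

\section{Conclusion}\label{sec5}

This paper has shown that the two-hop graph condition for hybrid attack detection forces a feedback loop of at most logarithmic length. With one relay per edge, girth $g$ requires exactly $2^g-1$ followers, and an exact formula also holds for one bypass of at most $m\le g$ hops. With $k$ relays, the requirement is asymptotic to $k2^g$ as $g\to\infty$, uniformly in $k$. For girth three, the lower bound $4k+3$ is attained precisely by doubly regular tournaments.

The exact value of $\nu(k,g)$ for $k\ge2$ and $g\ge4$ has not been determined here. In particular, it remains open whether $\nu(k,g)=k(2^g-1)$ for all sufficiently large $g$. Remark~\ref{rm29} shows that this equality fails for $(k,g)=(2,4)$.

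\end{document}
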